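# On the I/O Complexity of Attention Backward Passes over All Algorithms and Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-context training of Large Language Models (LLMs) is limited by the traffic between cache and memory inside attention. Existing proofs that FlashAttention minimizes this traffic assume that the algorithm computes every attention score. This is a strong assumption for the backward pass, because the forward pass can save whatever it likes. We prove lower bounds without it. We allow any real-analytic operation in cache, unlimited scratch memory, and a free checkpoint of $S$ analytic functions of the forward input.

Let $n$ be the sequence length, $d$ the head dimension and $M$ the cache size. Our main theorem covers every activation that satisfies no algebraic differential equation, including arbitrarily small perturbations of the exponential. With a large cache, the weight gradient has I/O complexity
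$$\Theta\Big(\frac{n^2d^2}{M+n}+\frac{n\max\{nd^2-S,0\}}{M}\Big),$$
and the input gradient has complexity $\Theta(n^2d^2/M)$ for every $S$. The latter bound persists under random masks of density as low as $d^2/M$. For softmax itself we prove the same checkpoint threshold $S=nd^2$. Its tradeoff is tight for every fixed $d$, with a gap of $d^3$ in general.

## 1 Introduction

Large Language Models (LLMs) are built on the Transformer [VSP+17], whose attention layers compare all pairs of tokens. On long inputs, much of their cost comes from moving data between a small fast *cache* and a large slow *memory*. FlashAttention [DFE+22] reduces this traffic to $O(n^2d^2/M)$ words. Its forward pass saves the output and the row normalizers, and its backward pass recomputes the scores tile by tile. FlexAttention [DFG+24] runs the same schedule with a user-chosen function applied to the scores.

Saha and Ye [SY24] proved a matching lower bound for forward algorithms that compute every score. Li, Liang, Shi, Song, Yue and Zhang [LLS+24] treated the backward pass. They obtained $\Theta(\min\{n^2d^2/M,\,n^2d/\sqrt M\})$ for algorithms that recompute the scores by standard matrix multiplication, and remarked that the bound carries over to other nonlinear activations.

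These results concern the scheduling of a given computation. A different algorithm might obtain the gradient without forming the scores, and a different forward pass might save something more useful. Both possibilities are real. The nonlinear activation $1+z^2$ admits an algorithm with $O(nd^3)$ operations, because its attention matrix has rank at most $d^2+1$. For every activation, saving one $d\times d$ Jacobian per query makes the weight gradient linear in $n$. We therefore ask:

> *What is the I/O complexity of the attention backward pass when both the algorithm and the saved data can be chosen freely?*

### 1.1 Our Contributions

We work in exact real arithmetic. One step may apply any analytic map to the whole cache, and that map may be tailored to the activation. Branching and data-dependent addressing are free. So is a *checkpoint* of $S$ words, computed from the forward input before the upstream gradient arrives.

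An activation is *differentially transcendental* if it satisfies no algebraic differential equation. An explicit example is $e^z\,\Gamma(1+\epsilon z)$ for any $\epsilon>0$. Write $z_+=\max\{z,0\}$.

**Theorem 1.1 (Main result).** *Let the activation be differentially transcendental, $n>d^2$, and $20d^2\le M\le nd$. Over all algorithms with a checkpoint of $S$ words, the weight gradient has I/O complexity*
$$\Theta\Big(\frac{n^2d^2}{M+n}+\frac{n\,(nd^2-S)_+}{M}\Big).$$
*The input gradient and the forward pass have I/O complexity $\Theta(n^2d^2/M)$ for every $S$. All constants are absolute.*

FlashAttention saves $nd+n$ words. For these activations and $d\ge2$, its schedule is therefore optimal among all algorithms with that budget, and also with the larger budget $\frac34nd^2$. When the input gradient is required, it is optimal against every budget.

The exponential satisfies $\sigma'=\sigma$, so Theorem 1.1 does not cover softmax. A second argument does, with a weaker dependence on $d$.

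**Theorem 1.2 (Softmax, informal version of Theorem 4.4).** *For softmax and every fixed $d$, the weight gradient has I/O complexity $\Theta(n+n(nd^2-S)_+/M)$ over all algorithms.*

We also show that sparsity need not reduce I/O.

**Theorem 1.3 (Sparse attention, informal version of Theorem 4.5).** *For a differentially transcendental activation and a large cache, the forward pass and the input gradient under any mask $E$ need $\Omega(nd+|E|d^2/M)$ I/Os. If $d\ge\log_2 n$, a random mask of any density at least $d^2/M$ needs $\Omega(n^2d^2/M)$ I/Os.*

**Table 1.** Large-cache bounds. "DT" stands for differentially transcendental.

| Problem | Activation | I/O complexity | Algorithms covered | Reference |
|---|---|---|---|---|
| Forward | softmax | $\Theta(n^2d^2/M)$ | those computing all scores | [SY24] |
| Weight gradient | softmax | $\Theta(n^2d^2/M)$ | standard recomputation | [LLS+24] |
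| Weight gradient | DT | $\Theta\big(\frac{n^2d^2}{M+n}+\frac{n(nd^2-S)_+}{M}\big)$ | all | Theorem 1.1 |
| Forward, input gradient | DT | $\Theta(n^2d^2/M)$ | all, any $S$ | Theorem 1.1 |
| Same, random mask | DT | $\Theta(n^2d^2/M)$ | all, any $S$ | Theorem 4.5 |
| Weight gradient, fixed $d$ | softmax | $\Theta\big(n+\frac{n(nd^2-S)_+}{M}\big)$ | all | Theorem 4.4 |

In summary:

- We prove a store-or-recompute theorem for differentially transcendental activations (Theorem C.3). It derives the kind of structure that earlier lower bounds assume.
- We use it to obtain large-cache bounds that are tight in $n$, $d$, $M$ and $S$ simultaneously, and to treat sparse masks.
- We locate the checkpoint size at which the weight gradient stops being quadratic, both for these activations and for softmax.

## 2 Related Work

**I/O Complexity of Attention.** The two-level model and the division of an execution into phases are due to Hong and Kung [HK81]. The closest results to ours are [SY24] and [LLS+24]. The former allows fast matrix multiplication but requires every score to be computed. Our Lemma C.4 is a Jacobian version of its count of the scores that a cache can determine.

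Givans, Crawshaw and Liu [GCL26] extend the bounds to second derivatives, and note that their lower bound does not cover nonlinear checkpoints. Bentley et al. [BCCG26] give cache-oblivious algorithms that are optimal among those using classical dot products. Papp, Sobczyk and Zouzias [PSZ26] prove algorithm-specific bounds for approximate attention.

**Checkpointing.** Trading storage for recomputation is standard in automatic differentiation, as is preaccumulating local Jacobians [GW08]. Our upper bound combines preaccumulation with FlashAttention tiling. The new content of this paper is in the lower bounds.

**Lower Bounds over the Reals.** Abelson [Abe80] bounded smooth communication by ranks of derivative matrices. Counting transcendence degree, as we do for softmax, is a classical method [BCS97, Chapter 5]. Hardness of transformers in machine models is also the subject of the recent preprint [Tra26].

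Ostrowski [Ost20] used differential transcendence to rule out certain superpositions, in connection with Hilbert's thirteenth problem. Our use of Kähler differentials follows Johnson [Joh69] and Ax [Ax71]. Lemma C.2 is an instance of the fact that a submodule's characteristic variety lies in that of the ambient module [HTT08, Appendix D]. We include a direct proof.

## 3 Preliminary

### 3.1 Key Concept of Attention

We use the parametrization of [LLS+24]. The forward input is $x=(A_1,A_2,A_3,X,Y)$, with $A_1,A_2,A_3\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$. Let $a_i$, $b_j$ and $h_j$ be the rows of $A_1$, $A_2$ and $A_3Y$, written as column vectors.

An *activation* $\sigma$ is a positive real-analytic function on an open interval. A *mask* is a set $E\subseteq[n]^2$ containing the diagonal. Unless stated otherwise, $E=[n]^2$. A *tile* is a product $I\times J\subseteq[n]^2$, and its *sides* are $|I|$ and $|J|$.

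**Definition 3.1 (Attention).** For $(i,j)\in E$ let $s_{ij}=a_i^\top Xb_j$. With sums taken over $j$ such that $(i,j)\in E$, set
$$l_i=\sum_j\sigma(s_{ij}),\qquad f_{ij}=\frac{\sigma(s_{ij})}{l_i},\qquad O_i=\sum_jf_{ij}h_j .$$
Put $f_{ij}=0$ outside $E$. An input is *admissible* if its scores lie in the domain of $\sigma$. Softmax is the case $\sigma=\exp$.

Let $y=\mathrm dO\in\mathbb R^{n\times d}$ be the upstream gradient.

**Definition 3.2 (The three problems).**

- The *weight gradient* is the derivative of $\langle y,O\rangle$ with respect to $X$:
$$g=\sum_i a_i\,(C_iy_i)^\top,\qquad C_i=\sum_j\frac{\sigma'(s_{ij})}{l_i}\,b_j(h_j-O_i)^\top\in\mathbb R^{d\times d}.$$
- The *input gradient* is the derivative with respect to $A_3$, namely $f^\top yY^\top$.
- The *forward pass* is $fyY$. Here $y$ takes the place of $A_3$.

For softmax, $g$ is the gradient studied in [LLS+24]. Each problem has the form $y\mapsto\Lambda(x)y$ for a matrix $\Lambda(x)$.

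### 3.2 Differentially Transcendental Activations

**Definition 3.3.** An activation $\sigma$ is *differentially transcendental* if no nonzero real polynomial $P$ satisfies $P(z,\sigma(z),\sigma'(z),\dots,\sigma^{(k)}(z))\equiv0$ for any $k$.

Hölder's theorem says that $\Gamma$ has this property. The functions without it are closed under sums, products and scalar multiples. See [Rub89] for both facts.

It follows that $e^z\Gamma(1+\epsilon z)$, on $z>-1/\epsilon$, is differentially transcendental. This function equals $\mathbb E[e^{(1+\epsilon W)z}]$, where $W$ is the logarithm of a standard exponential variable. It is thus the softmax kernel averaged over a small fluctuation in temperature.

The property is also typical. If $\tilde\sigma$ has it and $\sigma$ is any activation on the same interval, then $\sigma+\epsilon\tilde\sigma$ has it for all but at most one $\epsilon$.

### 3.3 I/O Complexity

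**Definition 3.4 (Program).** The cache holds $M$ real words, and the memory is unbounded. Initially the memory holds $x$, $y$ and a checkpoint $\chi_1(x),\dots,\chi_S(x)$, where the $\chi_\alpha$ are arbitrary real-analytic functions on an open set. All other cells, including the designated result cells, hold $0$. A *program* is a finite sequence of the following steps.

- **Input:** copy a memory cell to a cache cell.
- **Output:** copy a cache cell to a memory cell.
- **Compute:** apply to the cache any real-analytic map from an open subset of $\mathbb R^M$ to $\mathbb R^M$.

Its *cost* is the number of Input and Output steps.

**Definition 3.5 (I/O complexity).** An *algorithm* of cost $T$ is a countable family of programs, each of cost at most $T$. It *solves* a problem if, on some nonempty open set of admissible inputs $(x,y)$, every input is answered exactly by at least one of its programs. The *I/O complexity* is the least cost of such an algorithm.

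A procedure that uses comparisons, integer rounding, data-dependent addresses or coin flips is covered by taking one program for each execution path. Our upper bounds need none of this freedom. Each is a single program that is correct on all admissible inputs and uses only arithmetic, $\sigma$ and $\sigma'$.

## 4 Main Results

### 4.1 Large Cache

**Theorem 4.1 (Upper bound).** *Let $\sigma$ be any activation and $20d^2\le M\le nd$. With a checkpoint of $S$ words, the weight gradient can be computed with*
$$O\Big(\frac{n^2d^2}{M+n}+\frac{n(nd^2-S)_+}{M}\Big)$$
*I/Os. The other two problems can be solved with $O(n^2d^2/M)$ I/Os and no checkpoint.*

Producing the checkpoint is not charged, so this is a statement about the backward pass alone. The same convention makes the lower bounds stronger.

**Theorem 4.2 (Lower bound).** *Let $\sigma$ be differentially transcendental, and let $M$ and $S$ be arbitrary.*

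1. *If $n>d^2$, every algorithm of cost $T$ for the weight gradient satisfies*
$$n\min\{S,T\}+4(M+d^2)\,T\ \ge\ n^2d^2 .$$
2. *For every mask $E$, every algorithm of cost $T$ for the input gradient or the forward pass satisfies*
$$(4M+5d^2)\,T\ \ge\ (|E|-n)\,d^2 .$$

When $M\ge20d^2$, Part 1 gives both $5(M+n)T\ge n^2d^2$ and $5MT\ge n(nd^2-S)$. Together with Part 2 and Theorem 4.1, this proves Theorem 1.1.

### 4.2 Small Cache

The small-cache bound $n^2d/\sqrt M$ of [LLS+24] is specific to standard matrix multiplication. Over all algorithms, the exponent of $n$ is $2$ even when $d$ grows polynomially.

**Theorem 4.3 (Small cache).** *Let $\sigma$ be differentially transcendental, $d\le n^{0.3}$ and $3\le M\le20d^2$. For the weight gradient assume $S\le nd^2/2$. Then each of the three problems has I/O complexity $\Omega(n^2)$ and $O(n^{2+\epsilon})$ for every fixed $\epsilon>0$.*

The lower bound is immediate from Theorem 4.2, and the upper bound is Lemma B.2.

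### 4.3 Softmax

**Theorem 4.4 (Softmax lower bound).** *Let $\sigma=\exp$ and $n>d^2$, and let $M$ and $S$ be arbitrary. Every algorithm of cost $T$ for the weight gradient satisfies $T\ge nd$ and*
$$n\min\{S,T\}+11\,d^3M\,T\ \ge\ n^2d^2 .$$

With $(1-\epsilon)nd^2$ saved words the cost is therefore $\Omega(\epsilon n^2/(dM))$. With $nd^2$ saved words it is $O(nd^2)$ by Theorem 4.1. The latter bound is tight up to an absolute constant when $20d^2\le M\le n/d^3$, however large the checkpoint is.

### 4.4 Sparse Attention Forward and Backward Passes

Sparsity is measured in [LLS+24] by the nonzero entries of the matrices being multiplied. We consider sparsity imposed by a mask, which is known to the algorithm.

**Theorem 4.5 (Sparse attention).** *Let $\sigma$ be differentially transcendental and $20d^2\le M\le nd$. The following hold for the forward pass and the input gradient, for every $S$.*

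1. *Every mask $E$ has I/O complexity $\Omega(nd+|E|d^2/M)$. This is tight if $E$ is covered by $O(|E|d^2/M^2)$ tiles with sides at most $M/d$.*
2. *Let $d\ge\log_2n$. Form $E$ by including each pair independently with probability $\rho\ge d^2/M$ and then adding the diagonal. With probability $1-o(1)$ as $n\to\infty$, the I/O complexity is $\Theta(n^2d^2/M)$.*

Part 1 is tight for causal masks and for sliding windows of width at least $M/d$.

## 5 Technical Overview

**Upper Bound.** A query whose matrix $C_i$ was saved costs $O(d^2)$ I/Os. Any other query costs $O(nd^2/M)$ I/Os, amortized over a tile. When $M\le n$ we save as many matrices as the budget allows.

**Lower Bound for Differentially Transcendental Activations.** The intuition is as follows. The derivatives of $\sigma$ at a score $s_e$ are algebraically independent, so we can formally add to $\sigma(s_e)$ a ripple of arbitrarily high frequency. As a function of $x$, this ripple oscillates in the direction $\nabla s_e$, and the program must reproduce it. A phase of $M$ I/Os sees at most $2M$ numbers, and can create oscillations only in the span of their gradients. So either some phase has $\nabla s_e$ in that span, or the ripple enters through the checkpoint.

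We make this precise with Kähler differentials, where frequency becomes the order of a differential operator. Two counts then finish the proof. A phase accounts for $O(M+M^2/d^2)$ scores. For the weight gradient, a checkpoint word accounts for at most $n/d^2$ scores.

**Lower Bound for Softmax.** For the exponential there are no ripples of high order, so we count parameters instead. The mixed second derivatives of one row of $g$ are built from $O(dMT)$ quantities and the derivatives of the checkpoint. We eliminate the latter by linear algebra. The remaining equations determine nearly all attention weights in at least $n-S/d^2$ rows from the other weights. Since the $n^2$ exponentials are algebraically independent, $T$ must be large.

**Lower Bound for Sparse Attention.** All but $O(M)$ of the scores accounted for by one phase lie in a single tile with sides $O(M/d)$. A random mask has no unusually dense tile of that size.

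## 6 Conclusion

For differentially transcendental activations, we determined the large-cache I/O complexity of the attention backward pass over all analytic algorithms and checkpoints. No checkpoint improves on FlashAttention's schedule for the input gradient. The weight gradient becomes linear in $n$ at $nd^2$ saved words, and this threshold also holds for softmax. We have not determined the dependence on $d$ for softmax. All our lower bounds concern exact real computation and make no claim about approximation.

# Appendix

**Roadmap.** Section A sets up phases and differentials. Section B proves the upper bounds. Section C proves the store-or-recompute theorem and Theorem 4.2. Section D treats softmax, and Section E treats sparse masks.

## A Preliminary

### A.1 Phases

**Lemma A.1.** *If an algorithm solves one of the three problems, then one of its programs is defined and correct on a product $U\times U'$ of open boxes, with $x\in U$ and $y\in U'$.*

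*Proof.* The family is countable, so some program is defined and correct on a set of positive measure. The admissible inputs on which it is defined form a countable union of open boxes. One of these boxes meets that set in positive measure. The error of the program is analytic on this box, so it vanishes there. ∎

In every lower bound we fix such a program, let $T$ be its cost, and fix $y_0\in U'$. Put $S'=\min\{S,T\}$. The program reads at most $S'$ checkpoint words, and we discard the others.

Cut the program into $\lceil T/M\rceil$ *phases*, all but the last having exactly $M$ I/Os. Let $u_t\in\mathbb R^{m_t}$ list the values, at the start of phase $t$, of the memory cells read in that phase. For $t>1$, include also the cache contents at that time. The final contents of the cache and of the cells written in the phase form a vector $G_t(u_t)$. The map $G_t$ is analytic on an open set and has at most $2M$ coordinates. Charging each starting cache to the preceding phase gives
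$$m_t\le2M,\qquad\sum_tm_t\le2T.\tag{1}$$

Each coordinate of $u_t$ is zero, an entry of $x$ or $y$, a checkpoint word, or a coordinate of $G_{t'}(u_{t'})$ with $t'<t$. Each result is zero or a coordinate of some $G_t(u_t)$.

From now on we evaluate all these quantities at $y=y_0$, so that they are analytic functions of $x\in U$. Let $J_t$ be the Jacobian of $G_t$ at $u_t$. The checkpoint does not depend on $y$, so the chain rule gives the following.

**Fact A.2.** *Every entry of $\Lambda(x)$ is a polynomial with integer coefficients in the entries of the matrices $J_t$.*

### A.2 Differentials

Let $\mathbb K$ be the fraction field of the ring of real-analytic functions on $U$. It contains the field $\mathbb R(x)$ of rational functions. Let $\partial_1,\dots,\partial_N$ be the partial derivatives in the coordinates of $x$.

Let $\mathcal D$ be the ring of linear differential operators with coefficients in $\mathbb K$, and let $\mathcal D_k$ consist of those of order at most $k$. Operators commute modulo terms of lower order, and $\bigoplus_k\mathcal D_k/\mathcal D_{k-1}$ is a polynomial ring in $N$ variables over $\mathbb K$. A *vector field* is an operator $D=\sum_pc_p\partial_p$ with $c_p\in\mathbb K$.

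Let $\mathcal W$ be the space of Kähler differentials of $\mathbb K$ over $\mathbb R(x)$. It is the $\mathbb K$-vector space generated by symbols $\delta\phi$ for $\phi\in\mathbb K$, subject to
$$\delta(\phi+\psi)=\delta\phi+\delta\psi,\qquad\delta(\phi\psi)=\phi\,\delta\psi+\psi\,\delta\phi,\qquad\delta r=0\quad(r\in\mathbb R(x)).$$

**Fact A.3** ([Eis95, Theorem 16.14]). *Elements of $\mathbb K$ that are algebraically independent over $\mathbb R(x)$ have linearly independent differentials in $\mathcal W$.*

Following [Joh69], define
$$\partial_p(\phi\,\delta\psi)=(\partial_p\phi)\,\delta\psi+\phi\,\delta(\partial_p\psi).$$
This rule respects the three relations, the last one because $\partial_p$ preserves $\mathbb R(x)$. The resulting maps commute with each other. Hence $\mathcal W$ is a left $\mathcal D$-module.

The symbol $\delta$ obeys the chain rule for rational functions, but not for general analytic functions. The next lemma controls the defect.

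**Lemma A.4.** *Let $u=(u^1,\dots,u^m)$ be analytic on $U$, and let $\gamma$ be analytic near $u(U)$, with partial derivatives $\gamma_1,\dots,\gamma_m$. Define*
$$\theta(\gamma,u)=\delta(\gamma(u))-\sum_b\gamma_b(u)\,\delta u^b .$$
*If a vector field $D$ satisfies $Du^b=0$ for all $b$, then $D\,\theta(\gamma,u)=0$.*

*Proof.* For each coordinate $p$,
$$\begin{aligned}
\partial_p\theta(\gamma,u)&=\delta\Big(\sum_c\gamma_c(u)\,\partial_pu^c\Big)-\sum_{b,c}\gamma_{bc}(u)\,(\partial_pu^c)\,\delta u^b-\sum_b\gamma_b(u)\,\delta(\partial_pu^b)\\
&=\sum_c(\partial_pu^c)\,\theta(\gamma_c,u).
\end{aligned}$$
The second step applies the product rule to the first sum, which cancels the last sum. Taking a $\mathbb K$-linear combination over $p$ gives $D\theta(\gamma,u)=\sum_c(Du^c)\,\theta(\gamma_c,u)=0$. ∎

## B I/O Complexity Upper Bounds

### B.1 Large Cache

The following is the tiling of [DFE+22], written for a general activation.

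**Lemma B.1.** *Let $20d^2\le M\le nd$ and $R\subseteq[n]$. Suppose $E\cap(R\times[n])$ is covered by $\tau$ tiles with sides at most $M/d$. Then all vectors $C_iy_i$ with $i\in R$ can be written to memory with $O(nd+\tau M)$ I/Os. If $R=[n]$, the same bound holds for the forward pass and the input gradient.*

*Proof.* Split each tile into $O(1)$ tiles with sides at most $B=\lfloor M/(20d)\rfloor$, and assign each pair to one tile containing it. Keep $X$ and $Y$ in cache.

A *sweep* visits the tiles in turn. For each tile it loads the input rows and accumulators indexed by the two sides, adds the contributions of the assigned pairs one at a time, and writes the accumulators back. These data occupy at most $8dB\le0.4M$ words. A sweep therefore costs $O(\tau M)$ I/Os.

The first sweep accumulates $l_i$ and $\sum_j\sigma(s_{ij})h_j$. A scan then produces $O_i$, which is the forward pass. The second sweep accumulates
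$$C_iy_i=\sum_j\frac{\sigma'(s_{ij})}{l_i}\langle h_j-O_i,y_i\rangle\,b_j\qquad\text{and}\qquad\sum_if_{ij}y_i .$$
When $R=[n]$, the second family of sums forms $f^\top y$, and a final scan multiplies it by $Y^\top$. Each scan costs $O(nd)$ I/Os. ∎

*Proof of Theorem 4.1.* The full mask is covered by $O(n^2d^2/M^2)$ tiles. Lemma B.1 then gives the claim for the forward pass and the input gradient.

For the weight gradient, save $C_1,\dots,C_k$, where $k\le\min\{n,S/d^2\}$. The products $C_iy_i$ for $i\le k$ cost $O(kd^2)$ I/Os. The other rows are covered by $O\big((1+(n-k)d/M)\cdot nd/M\big)$ tiles, and Lemma B.1 applies to them. One more scan accumulates $g$ in cache. The total cost is
$$O\big(nd+kd^2+(n-k)\,nd^2/M\big).$$

If $M>n$, take $k=0$. The cost is $O(n^2d^2/M)=O(n^2d^2/(M+n))$.

If $M\le n$, take $k=\min\{n,\lfloor S/d^2\rfloor\}$. The cost is $O(nd^2+n(nd^2-S)_+/M)$, and $nd^2\le2n^2d^2/(M+n)$. ∎

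### B.2 Small Cache

**Lemma B.2.** *If $d\le n^{0.3}$ and $M\ge3$, each of the three problems can be solved with $O(n^{2+\epsilon})$ I/Os and no checkpoint.*

*Proof.* An $n\times d$ matrix and a $d\times n$ matrix can be multiplied with $O(n^{2+\epsilon})$ arithmetic operations [LG12]. The same holds after permuting the three dimensions [BCS97].

We have $g=A_1^\top pA_2$, where $p_{ij}=\sigma'(s_{ij})(\langle y_i,h_j\rangle-\langle y_i,O_i\rangle)/l_i$. So each problem takes $O(1)$ such products and $O(n^2)$ further scalar operations. Each scalar operation costs at most three I/Os. ∎

## C Lower Bound for Attention Backward Computation

Throughout this section $\sigma$ is differentially transcendental.

### C.1 Separating One Score

For $e\in E$ and $k\ge0$, let $\omega_{e,k}=\delta(\sigma^{(k)}(s_e))$. Let $\mathcal E_e$ be the $\mathbb K$-span of $\{\omega_{e,k}\}_{k\ge0}$. Since each $\partial_ps_e$ lies in $\mathbb R(x)$, every vector field $D$ satisfies
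$$D\,\omega_{e,k}=(Ds_e)\,\omega_{e,k+1}.\tag{2}$$
Thus $\mathcal E_e$ is the $\mathcal D$-submodule generated by $\omega_{e,0}$.

**Lemma C.1.** *For each $e$, the elements $\omega_{e,0},\omega_{e,1},\dots$ are linearly independent.*

*Proof.* By Fact A.3 it suffices to show that the functions $\sigma^{(k)}(s_e)$ are algebraically independent over $\mathbb R(x)$. Suppose that $P(x,\sigma(s_e),\dots,\sigma^{(k)}(s_e))=0$ on $U$ for a nonzero polynomial $P$.

Write $e=(i,j)$. Choose $x_0\in U$ at which $P(x_0,\cdot)$ is a nonzero polynomial and $\partial s_e/\partial a_{i1}\ne0$. Vary only $a_{i1}$. Along this line $z=s_e$ is a nonconstant affine function, so $x$ is an affine function of $z$.

Substituting gives a nonzero polynomial relation among $z,\sigma(z),\dots,\sigma^{(k)}(z)$ on an interval. By analyticity it holds on the whole domain of $\sigma$, contradicting Definition 3.3. ∎

Define the *order* of a nonzero element $\sum_kc_k\omega_{e,k}$ as the largest $k$ with $c_k\ne0$. By (2), an operator in $\mathcal D_k$ raises the order by at most $k$. A vector field $D$ with $Ds_e\ne0$ raises it by exactly one.

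**Lemma C.2 (Separation).** *Let $\theta_1,\dots,\theta_r\in\mathcal W$. Suppose that for each $a$ there is a vector field $D_a$ with $D_a\theta_a=0$ and $D_as_e\ne0$. Then*
$$\mathcal E_e\cap\sum_a\mathcal D\theta_a=0 .$$

*Proof.* Let $\mathcal F_k=\sum_a\mathcal D_k\theta_a$ and $\mathcal N_k=\mathcal E_e\cap\mathcal F_k$, both being zero for $k<0$.

*Step 1: nonzero elements of $\mathcal N_k$ have order at most $k+c$, for a constant $c$.* The graded module $\bigoplus_k\mathcal F_k/\mathcal F_{k-1}$ is generated by the $\theta_a$ over the polynomial ring $\bigoplus_k\mathcal D_k/\mathcal D_{k-1}$. By Hilbert's basis theorem, its graded submodule $\bigoplus_k\mathcal N_k/\mathcal N_{k-1}$ has finitely many homogeneous generators. Represent them by elements $\nu_b\in\mathcal N_{k_b}$. Induction on $k$ gives
$$\mathcal N_k=\sum_{b:\,k_b\le k}\mathcal D_{k-k_b}\,\nu_b .$$
We may therefore take $c$ to be the largest order of a $\nu_b$.

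*Step 2: the operator $\Delta=D_1\cdots D_r$ maps $\mathcal F_k$ into $\mathcal F_{k+r-1}$.* Let $Q\in\mathcal D_k$ and fix $a$. The operators $\Delta Q$ and $Q\,(\prod_{b\ne a}D_b)\,D_a$ differ by an element of $\mathcal D_{k+r-1}$. The second operator kills $\theta_a$. Hence $\Delta Q\theta_a\in\mathcal F_{k+r-1}$.

*Step 3.* Suppose $\nu\in\mathcal N_k$ is nonzero. For every $q\ge1$, the element $\Delta^q\nu$ is nonzero and has order at least $qr$, since each $D_a$ raises the order by one. By Step 2 it lies in $\mathcal N_{k+q(r-1)}$. Step 1 then gives $qr\le k+q(r-1)+c$, which fails for $q>k+c$. ∎

### C.2 Store or Recompute

Say that phase $t$ *recomputes* the pair $e\in E$ if the gradient $\nabla s_e\in\mathbb K^N$ lies in the $\mathbb K$-span of the gradients of the $m_t$ coordinates of $u_t$. Let $E_0$ be the set of pairs that no phase recomputes.

**Theorem C.3 (Store or recompute).** *There is a $\mathbb K$-linear map $\pi$ on $\mathcal W$ with the following properties.*

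1. *$\pi(\omega_{e,k})=0$ for $e\in E\setminus E_0$ and $k\ge0$.*
2. *The elements $\pi(\omega_{e,k})$ with $e\in E_0$ and $k\ge0$ are linearly independent.*
3. *The elements $\pi(\delta\lambda)$, where $\lambda$ ranges over the entries of $\Lambda(x)$, span a space of dimension at most $S'$.*

*Proof.* Consider the elements $\theta(\gamma,u_t)$, where $t$ is a phase and $\gamma$ is a coordinate of $G_t$ or a first partial derivative of one. There are finitely many of them. Let $\mathcal P$ be the $\mathcal D$-submodule they generate, and let $\pi$ be the quotient map by
$$\mathcal P+\sum_{e\in E\setminus E_0}\mathcal E_e .$$
Part 1 holds by construction.

If Part 2 fails, then for some $e\in E_0$ a nonzero element of $\mathcal E_e$ lies in $\mathcal P+\sum_{e'\ne e}\mathcal E_{e'}$. We check that every generator of this module satisfies the hypothesis of Lemma C.2, which gives a contradiction.

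- Phase $t$ does not recompute $e$. By linear algebra over $\mathbb K$, some vector field $D$ kills all coordinates of $u_t$ and has $Ds_e\ne0$. By Lemma A.4, it kills every $\theta(\gamma,u_t)$.
- If $e'\ne e$, the two pairs differ in their row or their column. So some coordinate of $x$ occurs in $s_e$ but not in $s_{e'}$. By (2), the partial derivative in that coordinate kills $\omega_{e',0}$, and it does not kill $s_e$.

For Part 3, let $\mathcal Z=\mathcal P+\sum_\alpha\mathbb K\,\delta\chi_\alpha$, with the sum taken over the checkpoint words that are read. For each $\gamma$ as above,
$$\delta(\gamma(u_t))=\theta(\gamma,u_t)+\sum_b\gamma_b(u_t)\,\delta u_t^b .$$
The entries of $x$ and $y_0$ have zero differential. By induction on $t$, the differentials of all entries of $u_t$, $G_t(u_t)$ and $J_t$ lie in $\mathcal Z$. Fact A.2 and the product rule give $\delta\lambda\in\mathcal Z$ for every entry $\lambda$ of $\Lambda(x)$. Finally, $\dim\pi(\mathcal Z)\le S'$. ∎

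### C.3 The Capacity of a Phase

**Lemma C.4.** *All but at most $2m_t$ of the pairs recomputed by phase $t$ lie in one tile with sides at most $m_t/d$. Consequently*
$$|E\setminus E_0|\le4T\,(1+M/d^2).$$

*Proof.* Let $k_i$ be the number of pairs in row $i$ that the phase recomputes. The part of $\nabla s_{ij}$ in the coordinates of $A_1$ equals $Xb_j$ in block $i$ and zero elsewhere. Any $d$ or fewer of the vectors $Xb_j$ are linearly independent over $\mathbb R(x)$, and hence over $\mathbb K$. The recomputed gradients span a space of dimension at most $m_t$, so
$$\sum_i\min\{d,k_i\}\le m_t .$$

Thus at most $m_t/d$ rows have $k_i\ge d$, and the other rows contain at most $m_t$ recomputed pairs in total. The same argument applies to columns, using the coordinates of $A_2$. This proves the first claim.

By (1), the number of pairs recomputed by some phase is at most
$$\sum_t\Big(2m_t+\frac{m_t^2}{d^2}\Big)\le\sum_t2m_t\Big(1+\frac M{d^2}\Big)\le4T\Big(1+\frac M{d^2}\Big).\qquad∎$$

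### C.4 Proof of Our Lower Bound

It remains to bound how many pairs a checkpoint can exempt from recomputation.

**Lemma C.5.** *For the input gradient or the forward pass, under any mask, $|E_0|\le S'+n$.*

*Proof.* In both problems $f_{ij}Y_{11}$ is an entry of $\Lambda(x)$, and $\delta(f_{ij}Y_{11})=Y_{11}\,\delta f_{ij}$. By Part 3 of Theorem C.3, the elements $\pi(\delta f_{ij})$ and $\pi(\delta l_i)$ together span at most $S'+n$ dimensions.

Since $\sigma(s_{ij})=l_if_{ij}$, this span contains every $\pi(\omega_{e,0})$. By Part 2, those with $e\in E_0$ are linearly independent. ∎

**Lemma C.6.** *For the weight gradient with $E=[n]^2$ and $n>d^2$, we have $|E_0|\le nS'/d^2$.*

*Proof.* We first show that, for each $i$ and each $J\subseteq[n]$ with $|J|\le d^2$, the matrices
$$b_j(h_j-O_i)^\top,\qquad j\in J,\tag{3}$$
are linearly independent over $\mathbb K$.

Choose a point of $U$ at which $Y$ is invertible and any $d$ of the $b_j$ are independent. Freeze all variables except $A_3$. Then $f$ is fixed, and the matrices (3) are linear in $A_3$. A nonzero polynomial cannot vanish on an open set, so it suffices to find one $A_3\in\mathbb R^{n\times d}$ at which they are independent.

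Partition $J$ into $d$ classes of size at most $d$, some possibly empty. For $j$ in class $c$, let $h_j$ be the $c$-th unit vector. There is an index outside $J$ and all $f_{ij}$ are positive, so we can choose the remaining $h_j$ to make $O_i=0$. Matrices from different classes are now supported on different columns. Matrices within a class are independent because their vectors $b_j$ are. This proves the claim.

Next, $a_{i1}(C_i)_{vw}=\partial g_{1v}/\partial y_{iw}$ is an entry of $\Lambda(x)$. By Theorem C.3, the elements $\pi(\delta(C_i)_{vw})$ span at most $S'$ dimensions.

Each $C_i$ is a rational function of $x$ and of the values $\sigma(s_{ij})$ and $\sigma'(s_{ij})$ in row $i$. We can therefore expand these elements in the independent family $\{\pi(\omega_{e,k}):e\in E_0\}$. Keep only the coefficients with $k=1$. The resulting matrix has rank at most $S'$, and it is block diagonal with one block for each $i$.

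Neither $l_i$ nor $O_i$ involves $\sigma'$. So in block $i$, the column belonging to $(i,j)\in E_0$ is the matrix (3) divided by $l_i$. If row $i$ contains $n_i$ pairs of $E_0$, this block has rank $\min\{d^2,n_i\}$. Hence
$$S'\ \ge\ \sum_i\min\{d^2,n_i\}\ \ge\ \frac{d^2}{n}\sum_in_i\ =\ \frac{d^2}{n}\,|E_0|,$$
where the second step uses $n_i\le n$ and $d^2\le n$. ∎

*Proof of Theorem 4.2.* For the weight gradient, Lemmas C.4 and C.6 give
$$n^2\le nS'/d^2+4T(1+M/d^2).$$
For the other two problems, Lemmas C.4 and C.5 and the bound $S'\le T$ give
$$|E|\le T+n+4T(1+M/d^2).$$
Multiplying by $d^2$ proves both parts. ∎

## D Lower Bound for Softmax

In this section $\sigma=\exp$ and $E=[n]^2$.

**Lemma D.1.** *The $n^2$ functions $\exp(s_{ij})$ are algebraically independent over $\mathbb R(x)$.*

*Proof.* A relation would have the form $\sum_\mu p_\mu(x)\exp(q_\mu(x))=0$. Here the $p_\mu$ are nonzero polynomials and the $q_\mu$ are different integer combinations of the scores. The scores are linearly independent, so the $q_\mu$ are distinct homogeneous cubics, one of which may be zero. By analyticity the relation holds for all real $x$.

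Choose $x_0$ at which all $p_\mu$ are nonzero and all $q_\mu$ take distinct values. Along the ray $\zeta x_0$ with $\zeta\to\infty$, the term with the largest $q_\mu(x_0)$ outgrows all others. This is a contradiction. ∎

*Proof of Theorem 4.4.* Let $\kappa_i=\sum_jf_{ij}b_j$. Then $C_i=\sum_jf_{ij}(b_j-\kappa_i)h_j^\top$, and
$$\frac{\partial^2g_{1v}}{\partial y_{iw}\,\partial(A_3)_{jr}}=a_{i1}\,f_{ij}\,(b_j-\kappa_i)_v\,Y_{rw}.\tag{4}$$
In particular $g$ depends on every entry of $y$. Each entry must be read, so $T\ge nd$. We may assume $S'\le nd^2$, since otherwise the remaining claim is trivial.

**A small field containing the Hessians.** Treat the checkpoint words as independent variables $c$. The program then computes $g_{1v}$ as $\Phi_v(x,y,\chi(x))$, where $\Phi_v(x,y,c)$ is analytic. Let $L_t$ be the Jacobian of $u_t$ with respect to $(x,y,c)$. Its entries are integer polynomials in the entries of the matrices $J_{t'}$.

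For a coordinate $\gamma$ of $G_t$, the Hessian of $\gamma(u_t)$ with respect to $(x,y,c)$ is
$$L_t^\top\,(\nabla^2\gamma)(u_t)\,L_t+\sum_b\gamma_b(u_t)\,\nabla^2u_t^b .$$
Unrolling this recursion at $(x,y_0,\chi(x))$ gives
$$\nabla^2\Phi_v=\sum_tL_t^\top H_{t,v}L_t$$
for some $m_t\times m_t$ matrices $H_{t,v}$ over $\mathbb K$.

Let $\mathbb F\subseteq\mathbb K$ be generated over $\mathbb R(x)$ by the entries of all $J_t$, $H_{t,v}$, $l_i$ and $\kappa_i$. It contains every entry of every $\nabla^2\Phi_v$. By (1), its transcendence degree over $\mathbb R(x)$ is at most
$$\sum_t(2Mm_t+dm_t^2)+n(d+1)\ \le\ 8dMT+2nd.\tag{5}$$

**Eliminating the checkpoint.** By the chain rule, (4) also equals
$$\frac{\partial^2\Phi_v}{\partial y_{iw}\,\partial(A_3)_{jr}}+\sum_\alpha\frac{\partial^2\Phi_v}{\partial y_{iw}\,\partial c_\alpha}\cdot\frac{\partial\chi_\alpha}{\partial(A_3)_{jr}} .$$
Let $\mathcal V$ be the space of arrays $Z\in\mathbb F^{n\times d\times d}$ such that
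$$\sum_{i,v,w}Z_{ivw}\,\frac{\partial^2\Phi_v}{\partial y_{iw}\,\partial c_\alpha}=0\qquad\text{for all }\alpha.$$
Its dimension over $\mathbb F$ is at least $nd^2-S'$.

Contracting (4) with any $Z\in\mathcal V$ removes the derivatives of $\chi$ and leaves an element of $\mathbb F$. Since $Y$ is invertible over $\mathbb F$, we obtain
$$\sum_ia_{i1}\,f_{ij}\,\langle Z_{i\cdot w},\,b_j-\kappa_i\rangle\in\mathbb F\qquad\text{for all }j,w.\tag{6}$$

**Counting.** Call $i$ a *pivot* if some $Z\in\mathcal V$ has $Z_i\ne0$ and $Z_{i'}=0$ for all $i'<i$. Each pivot contributes at most $d^2$ to $\dim\mathcal V$. So there are at least $n-S'/d^2$ pivots.

For a pivot $i$, take such a $Z$ and an index $w$ with $Z_{i\cdot w}\ne0$. Any $d+1$ of the vectors $b_j$ are affinely independent over $\mathbb F$. Hence $\langle Z_{i\cdot w},b_j-\kappa_i\rangle$ vanishes for at most $d$ indices $j$. For every other $j$, (6) expresses $f_{ij}$ over $\mathbb F$ in terms of the $f_{i'j}$ with $i'>i$.

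By descending induction on $i$, the field $\mathbb F(f)$ is generated over $\mathbb F$ by at most $n^2-(n-S'/d^2)(n-d)$ entries of $f$. This field contains every $\exp(s_{ij})=l_if_{ij}$. Lemma D.1 and (5) therefore give
$$(n-S'/d^2)(n-d)\le8dMT+2nd .$$
Using $T\ge nd$, we conclude that
$$n\,(n-S'/d^2)\le8dMT+3nd\le11\,dMT .$$
Multiplying by $d^2$ completes the proof. ∎

## E Sparse Attention Computation

*Proof of Theorem 4.5.* The mask contains the diagonal, so all $nd$ results are nonzero functions and must be written. Thus $T\ge nd\ge M$.

**Part 1.** Theorem 4.2 gives $T\ge(|E|-n)d^2/(5M)$. Since $nd^2/M\le n\le T$, this yields $T=\Omega(nd+|E|d^2/M)$. Lemma B.1 gives the matching upper bound under the covering hypothesis.

**Part 2.** Lemma B.1 gives the upper bound $O(n^2d^2/M)$ for every mask. For the lower bound let $B=\lfloor2M/d\rfloor\ge M/d$. Then
$$\rho B^2\ge Bd\ge B\log_2n .$$

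A sum of independent indicators with mean $\mu$ is at least $R$ with probability at most $2^{-R}$ whenever $R\ge6\mu$ [MU05, Theorem 4.4]. So a fixed tile with sides at most $B$ contains at least $6\rho B^2$ sampled pairs with probability at most $n^{-6B}$. There are at most $(n+1)^{2B}$ such tiles. The diagonal adds at most $B\le\rho B^2$ pairs to each. Hence, with probability $1-o(1)$, every such tile contains at most
$$7\rho B^2\le28\rho M^2/d^2$$
pairs of $E$. Since $\rho n^2\ge nd$, we also have $|E|\ge\rho n^2/2$ with probability $1-o(1)$.

Fix a mask with both properties and any program for it. The program has at most $2T/M$ phases. Lemmas C.4 and C.5 give
$$\frac{\rho n^2}{2}\ \le\ |E|\ \le\ (T+n)+4T+\frac{2T}{M}\cdot\frac{28\rho M^2}{d^2}\ \le\ \frac{62\,\rho MT}{d^2},$$
where the last step uses $n\le T$ and $\rho M/d^2\ge1$. Therefore $T\ge n^2d^2/(124M)$. ∎
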